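# Estimation with Norm Regularization: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Chen, Fazayeli and Sivakumar bounded the error of a norm regularized estimator in terms of two Gaussian widths. Their bound covers every norm, isotropic and anisotropic sub-Gaussian designs, sub-Gaussian noise, and both least squares and generalized linear models. Its proof relies on the majorizing measure theorem and on a chaining estimate for quadratic processes. We prove the bound from first principles, with explicit constants. The main step is a half-page proof of Talagrand's comparison inequality, including its tail. One Gaussian shift and one nearest-point projection show that a finite exponential moment $M$ satisfies $M\le (M+2)/2$. A single scalar lemma then lets us apply this inequality to the noise, the design and the loss.

## 1 Introduction

A structured parameter $\theta^*\in\mathbb R^p$ is commonly estimated from samples $(X_i,y_i)_{i\le n}$ by

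$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \mathcal L(\theta)+\lambda_nR(\theta),\tag{1}
$$

where $\mathcal L$ is a convex loss and $R$ is a norm adapted to the structure. The problem is to bound the error $\hat\Delta=\hat\theta-\theta^*$ at a finite sample size.

For the $L_1$ norm, such bounds follow from restricted eigenvalue (RE) conditions [3]. Negahban et al. [12] treated decomposable norms and generalized linear models (GLMs) through restricted strong convexity (RSC). Chandrasekaran et al. [4] expressed the sample complexity of Gaussian designs by a Gaussian width $w(\cdot)$. Banerjee, Chen, Fazayeli and Sivakumar [2] then handled arbitrary norms and sub-Gaussian data. Their main result is that, with high probability,

$$
\|\hat\Delta\|\le c\,\frac{\Psi}{\big[c_1-c_2\,w(A_r)/\sqrt n\big]_+}\,\frac{w(\Omega_R)}{\sqrt n}.\tag{2}
$$

Here $\Omega_R$ is the unit ball of $R$, $A_r$ is the set of possible error directions, and $\Psi$ is a norm compatibility constant.

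Two imported theorems carry the proof in [2]. One is Talagrand's comparison of sub-Gaussian and Gaussian suprema [16], a consequence of the majorizing measure theorem. The other is the bound of Mendelson, Pajor and Tomczak-Jaegermann on quadratic processes [11]. For linear functions, Schechtman [14] and Liaw, Mehrabian, Plan and Vershynin [9] reduced the second to the first. The small-ball method, in the form given by Tropp [17], also needs the first to reach a Gaussian width.

The comparison theorem has itself received new proofs. Liu [10] and van Handel [7] tensorize and appeal to the Dudley–Fernique theorem. The short note of Song and Talagrand [15] assumes Talagrand's comparison and upgrades it to convex order. Zadik [19] proves the majorizing measure theorem by Bayesian estimation. Closest to our argument is that of Khribch and Chérief-Abdellatif [8], who avoid majorizing measures altogether (see also [21]). They put a prior on the index set, follow posterior means across all noise levels, bound mutual information by Bayes risk, and integrate that risk by optimal transport. They also report a route through projection integrals and testing, in a note of Zhivotovskiy that we have not seen.

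Our proof of (2) uses none of these results. It has three parts.

**Comparison with the Gaussian width:** We subtract a penalized local width from the process and consider the largest exponential moment $M$ of the resulting maximum. Comparing a scale with its double gives $M\le(M+2)/2$. No nets, partitions, priors, mutual information or sums over scales are needed. The tail bound comes out directly, and the process need not be centered.

The relation between penalized width and projection error is due to Pathak and Zhivotovskiy [13, Theorem 2.2] and Zadik [19, Proposition 2.3], and is akin to van Handel's interpolation method [6]. We need only a one-line finite-difference form of it. The Gaussian shift is the usual PAC-Bayesian change of measure [5, 20], which Audibert and Bousquet [1] combined with chaining. Our contribution is the self-bounding inequality that joins these two ingredients.

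**One lemma for noise, design and loss:** A self-normalized inner product is sub-Gaussian. This controls the noise even when it depends on the design, as it does in a GLM. It also shows that $\sqrt{2n+S_u}$ has sub-Gaussian increments when $S_u$ is a centered sum of squares. Taking a square root, and splitting the tail into two ranges, are ideas from [9, 14]. Centering under the root lets one computation cover isotropic designs, anisotropic designs and GLMs, without symmetrization or contraction.

**The deterministic step:** This is the optimality argument of [2, 12]. We add the observation that $-\theta^*$ lies in the error set, so that GLMs need no smallness assumption on the error.

**Setting:** The pairs $(X_i,y_i)$ are independent, and $X$ is the matrix with rows $X_i^T$.

- *Design.* $E[X_iX_i^T]=\Sigma\succ0$, and $\|\langle X_i,u\rangle\|_{\psi_2}\le\kappa\|\Sigma^{1/2}u\|$ for all $u$. The largest eigenvalue of $\Sigma$ is $\xi^2$.
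- *Loss.* For some $\varphi\in C^2(\mathbb R)$ with $\varphi''>0$,
$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(\varphi(\langle X_i,\theta\rangle)-y_i\langle X_i,\theta\rangle\big).\tag{3}
$$
Least squares is the case $\varphi(a)=a^2/2$.
- *Noise.* The variables $\omega_i=y_i-\varphi'(\langle X_i,\theta^*\rangle)$ satisfy $E[\omega_iX_i]=0$ and $\|\omega_i\|_{\psi_2}\le K$.

Fix $\beta>1$ and define

$$
E_r=\{\Delta:R(\theta^*+\Delta)\le R(\theta^*)+R(\Delta)/\beta\},
$$
$$
A_r=\{\Delta/\|\Delta\|:0\ne\Delta\in E_r\},\qquad \Psi=\sup_{u\in A_r}R(u).
$$

We assume $\theta^*\neq0$, since otherwise $E_r=\{0\}$, and put $m=\max(1,\|\theta^*\|)$. Given $A\subseteq S^{p-1}$ and $T>0$, the curvature parameters of [2] are

$$
\sigma^2=\inf_{u\in A}u^T\Sigma u,\qquad \ell=\min_{|a|\le2T}\varphi''(a),
$$
$$
\rho^2=\inf_{u\in A}\frac1n\sum_{i=1}^nE\Big[\langle X_i,u\rangle^2\,\mathbf 1\{|\langle X_i,u\rangle|<T,\ |\langle X_i,\theta^*\rangle|<T\}\Big].
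$$

**The combined bound:** In the following statement these parameters are taken with $A=A_r$.

**Theorem 1.** *Let $\tau,\tau'>0$ and suppose that*

$$
\lambda_n\ge112\,\beta K\kappa\xi\,\frac{w(\Omega_R)+\tau\operatorname{rad}(\Omega_R)}{\sqrt n}.\tag{4}
$$

*With probability at least $1-2e^{-\tau^2}-2e^{-\tau'^2}-e^{-2n}$, every solution of (1) satisfies*

$$
\|\hat\Delta\|\le c_0\,\frac{1+\beta}{\beta}\,\frac{\Psi\lambda_n}{\big[c_1-c_2(w(A_r)+\tau')/\sqrt n\big]_+},\tag{5}
$$

*with the following constants.*

| Loss | $c_0$ | $c_1$ | $c_2$ |
|---|---|---|---|
| Least squares | $2$ | $\sigma^2$ | $160\kappa^2\xi\sigma$ |
| GLM, any fixed $T>0$ | $2m/\ell$ | $\rho^2$ | $160\kappa^2\xi^2$ |

To obtain (2), take equality in (4), $\tau=w(\Omega_R)/\operatorname{rad}(\Omega_R)$ and $\tau'=w(A_r)$. Isotropic designs have $\xi=\sigma=1$. The GLM analysis in [2] assumes that $\|\theta^*\|$, and hence $m$, is bounded by a constant.

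Section 2 contains the deterministic step. Section 3 gives the comparison inequality and the choice of $\lambda_n$. Section 4 treats least squares, Section 5 gives examples, Section 6 treats GLMs, and Section 7 concludes. The appendix contains the proofs.

Throughout, $\|\cdot\|$ is the Euclidean norm, $R^*$ is the dual norm of $R$, and $g\sim N(0,I_p)$. For a nonempty bounded set $A$, we write $w(A)=E\sup_{u\in A}\langle g,u\rangle$ and $\operatorname{rad}(A)=\sup_{u\in A}\|u\|$. We use $\|x\|_{\psi_2}=\inf\{c>0:Ee^{x^2/c^2}\le2\}$. Expanding the exponential shows that this is at most $2\sqrt e$ times the moment norm used in [2], so the convention affects only absolute constants.

## 2 The Error Set and Deterministic Recovery

Write $\delta\mathcal L(\Delta)=\mathcal L(\theta^*+\Delta)-\mathcal L(\theta^*)-\langle\nabla\mathcal L(\theta^*),\Delta\rangle$. Optimality of $\hat\theta$ bounds this remainder from above.

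**Lemma 1.** *If $\lambda_n>0$ and $\lambda_n\ge\beta R^*(\nabla\mathcal L(\theta^*))$, then $\hat\Delta\in E_r$ and*

$$
\delta\mathcal L(\hat\Delta)\le\frac{1+\beta}{\beta}\,\Psi\lambda_n\min(\|\hat\Delta\|,\|\theta^*\|).\tag{6}
$$

It remains to verify the condition on $\lambda_n$ and to bound $\delta\mathcal L$ from below in the directions $A_r$.

## 3 Choice of the Regularization Parameter

Both tasks rest on Talagrand's comparison inequality, which we prove in the following form.

**Theorem 2.** *Let $A\subset\mathbb R^p$ be nonempty and bounded. Let $(Z_u)_{u\in A\cup\{0\}}$ be a real process with continuous paths such that $\|Z_u-Z_v\|_{\psi_2}\le\|u-v\|$ for all $u,v$. Then, for $\tau>0$,*

$$
P\Big(\sup_{u\in A}|Z_u-Z_0|>14\,w(A)+4\tau\operatorname{rad}(A)\Big)\le2e^{-\tau^2}.
$$

For every loss of the form (3) we have $\nabla\mathcal L(\theta^*)=-X^T\omega/n$. Its dual norm is a supremum over $\Omega_R$, to which Theorem 2 applies after a normalization.

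**Theorem 3.** *For $\tau>0$, with probability at least $1-2e^{-\tau^2}-e^{-2n}$,*

$$
R^*(\nabla\mathcal L(\theta^*))\le112\,K\kappa\xi\,\frac{w(\Omega_R)+\tau\operatorname{rad}(\Omega_R)}{\sqrt n}.
$$

This recovers [2, Theorem 4].

## 4 Least Squares: Restricted Eigenvalues

We first bound sums of squares that may depend nonlinearly on the index. Section 6 will use the same statement.

**Theorem 4.** *Let $A\subseteq S^{p-1}$ be nonempty. Let $f=(f_1,\dots,f_n)$ consist of independent real processes on $A\cup\{0\}$ with continuous paths, such that*

$$
f_i(0)=0,\qquad\|f_i(u)\|_{\psi_2}\le1,\qquad\|f_i(u)-f_i(v)\|_{\psi_2}\le L\|u-v\|.
$$

*For $\tau>0$, put $\epsilon=160L(w(A)+\tau)/\sqrt n$. With probability at least $1-2e^{-\tau^2}$,*

$$
-\epsilon\le\frac{\|f(u)\|^2-E\|f(u)\|^2}{n}\le\epsilon+\epsilon^2\qquad\text{for all }u\in A.
$$

Applying this to the normalized design gives the RE condition and its two-sided version.

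**Theorem 5.** *Let $A\subseteq S^{p-1}$ be nonempty, let $\tau>0$, and put $\eta=160\kappa^2(\xi/\sigma)(w(A)+\tau)/\sqrt n$. With probability at least $1-2e^{-\tau^2}$,*

$$
1-\eta\le\frac{\|Xu\|^2}{n\,u^T\Sigma u}\le1+\eta+\eta^2\qquad\text{for all }u\in A.\tag{7}
$$

With $\tau=w(A)$ this gives [2, Theorems 5 and 6], subject to two necessary corrections.

**The quadratic term:** The upper bounds in [2] omit $\eta^2$, which matters only when $\eta>1$. Such a term is needed: a single row of random signs has $\sup_{u\in S^{p-1}}\|Xu\|^2=p$, while $w(S^{p-1})\le\sqrt p$. The upper bound plays no role in (2).

**The factor $\xi/\sigma$:** The constant in [2, Theorem 6] is called absolute, but it must depend on $\Sigma$, as the concluding section of [2] also indicates. Take $p=2n+1$, $h=n^{-1/4}$, Gaussian rows with $\Sigma=\operatorname{diag}(\delta,1,\dots,1)$, and

$$
A=\{(\sqrt{1-h^2},hv):v\in S^{2n-1}\}.
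$$

Then $w(A)\asymp n^{1/4}$, so an absolute constant would make $\inf_A\|Xu\|$ positive with high probability, uniformly in $\delta$. However, the last $2n$ columns of $X$ form a surjective map with a nontrivial kernel. For fixed $n$, the least-norm solution $v$ of $X(\sqrt{1-h^2},hv)=0$ tends to zero as $\delta\to0$. Adding a kernel vector then gives a unit solution, so $\inf_A\|Xu\|=0$ with probability tending to one.

## 5 Examples

Since $A_r\subseteq\Psi\,\Omega_R$, we have $w(A_r)\le\Psi\,w(\Omega_R)$. Treat the distributional parameters as constants. Theorem 1 then gives an error of order $\Psi\,w(\Omega_R)/\sqrt n$ once $n\gtrsim\Psi^2w(\Omega_R)^2$. For $\beta=2$, the standard estimates collected in [2, Section 5] give the usual rates.

| Norm and structure | Bound on $\Psi$ | Order of $w(\Omega_R)$ | Order of the error |
|---|---|---|---|
| $L_1$, $k$ nonzero entries | $4\sqrt k$ | $\sqrt{\log p}$ | $\sqrt{k\log p/n}$ |
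| Group norm, $k$ active among $G$ groups of size $b$ | $4\sqrt k$ | $\sqrt{b+\log G}$ | $\sqrt{k(b+\log G)/n}$ |
| $L_2$ | $1$ | $\sqrt p$ | $\sqrt{p/n}$ |

## 6 Generalized Linear Models: Curvature of the Loss

A GLM loss may grow only linearly far from $\theta^*$. We therefore prove a lower bound that is quadratic up to distance one and linear beyond it.

**Theorem 6.** *Let $A\subseteq S^{p-1}$ be nonempty and let $T,\tau>0$. With probability at least $1-2e^{-\tau^2}$, for all $u\in A$ and $d>0$,*

$$
\delta\mathcal L(du)\ge\frac\ell2\,d\min(d,1)\Big(\rho^2-160\kappa^2\xi^2\,\frac{w(A)+\tau}{\sqrt n}\Big).\tag{8}
$$

*Moreover, $\rho^2\ge\sigma^2/2$ whenever*

$$
T\ge m\kappa\xi\sqrt{2\log(6\kappa^2\xi^2/\sigma^2)}.\tag{9}
$$

The case $d=1$, $\Sigma=I$, $\tau=w(A)$ is the RSC bound of [2, Theorem 7], with the factor $1/2$ from Taylor's formula restored.

## 7 Conclusions

The bound (2) follows from a Gaussian change of variables and the inequalities of Jensen, Markov and Cauchy–Schwarz. The multiscale content of the usual proof is confined to one comparison between scales $\alpha$ and $2\alpha$. We have not optimized the constants, and smaller ones for the comparison in expectation appear in [8, 21]. We have not revisited the results of [2] that do not enter (2), such as the relation between constrained and regularized error sets.

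# Appendix

## A Preliminaries

### A.1 Gaussian Shifts

For bounded measurable $h$ and $v\in\mathbb R^p$, a change of variables gives $Ee^{h(g)}=Ee^{h(g+v)-\langle g,v\rangle-\|v\|^2/2}$. By Jensen's inequality,

$$
Eh(g+v)\le\log Ee^{h(g)}+\|v\|^2/2.\tag{10}
$$

### A.2 Self-Normalized Inner Products

We will use that $\|x\|_{\psi_2}\le1$ implies $Ex^2\le1$, $Ex^4\le2$ and $P(|x|\ge z)\le2e^{-z^2}$.

**Lemma 2.** *Let $(a_i,b_i)_{i\le n}$ be independent pairs with $\|a_i\|_{\psi_2},\|b_i\|_{\psi_2}\le1$. The two members of a pair may be dependent. Then*

$$
V=\frac{\langle a,b\rangle-E\langle a,b\rangle}{\sqrt{n+\|b\|^2}}\qquad\text{satisfies}\qquad\|V\|_{\psi_2}\le4.
$$

*Proof:* Let $N$ be the numerator and $x_i=a_ib_i$. Since $|x_i|\le(a_i^2+b_i^2)/2$, we have $Ee^{|x_i|}\le2$, and hence $E|x_i|\le\log2<0.7$. For $|t|\le1$, the exponential series gives

$$
Ee^{tx_i}\le1+tEx_i+t^2E(e^{|x_i|}-1)\le e^{tEx_i+t^2}.
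$$

Thus $Ee^{tN}\le e^{nt^2}$. If $0<z\le2\sqrt n$, Markov's inequality with $t=\pm z/(2\sqrt n)$ yields

$$
P(|V|>z)\le P(|N|>z\sqrt n)\le2e^{-z^2/4}.
$$

If $z>2\sqrt n$, Cauchy–Schwarz gives $|V|\le\|a\|+0.7\sqrt n\le\|a\|+0.35z$. Since $Ee^{\|a\|^2}\le2^n\le e^{0.175z^2}$,

$$
P(|V|>z)\le e^{0.175z^2-(0.65z)^2}\le e^{-z^2/5}.
$$

In both ranges the tail is at most $2e^{-z^2/5}$. Therefore $Ee^{V^2/15}\le1+\int_1^\infty2y^{-3}\,dy=2$. ∎

## B The Error Set and Deterministic Recovery

*Proof of Lemma 1:* Put $B=R(\hat\Delta)/\beta+R(\theta^*)-R(\theta^*+\hat\Delta)$. Convexity, optimality of $\hat\theta$, and the bound $|\langle\nabla\mathcal L(\theta^*),\hat\Delta\rangle|\le\lambda_nR(\hat\Delta)/\beta$ give

$$
0\le\delta\mathcal L(\hat\Delta)\le\lambda_nB.
$$

So $B\ge0$, which says that $\hat\Delta\in E_r$.

The inequality $R(\theta^*)-R(\theta^*+\hat\Delta)\le R(\hat\Delta)$ gives $B\le(1+1/\beta)R(\hat\Delta)$. The inequality $R(\hat\Delta)\le R(\theta^*)+R(\theta^*+\hat\Delta)$ gives $B\le(1+1/\beta)R(\theta^*)$. Finally, both $\hat\Delta$ and $-\theta^*$ lie in $E_r$, where $R(\cdot)\le\Psi\|\cdot\|$. ∎

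## C Choice of the Regularization Parameter

### C.1 Proof of Theorem 2

By continuity of the paths and exhaustion of a countable dense subset, we may assume that $A$ is finite. We may also assume $\operatorname{rad}(A)>0$. Let $\pi(x)$ be the point of $A$ nearest to $x$, with ties broken in a fixed order. Take $g$ independent of $Z$, and let $E_g$ average over $g$ alone.

**The penalized width.** For $\alpha>0$ and $t\in A$, define

$$
W_\alpha(t)=E_g\max_{q\in A}\Big\{\langle g,q-t\rangle-\frac\alpha2\|q-t\|^2\Big\}\ \in[0,w(A)].
$$

The maximum in $W_{2\alpha}(t)$ is attained at $q=\pi(t+\frac g{2\alpha})$. Inserting the same $q$ into $W_\alpha(t)$ gives

$$
W_{2\alpha}(t)+\frac\alpha2E_g\big\|\pi\big(t+\tfrac g{2\alpha}\big)-t\big\|^2\le W_\alpha(t).\tag{11}
$$

**The exponential moment.** For $s\in A\cup\{0\}$, define

$$
F_\alpha(s)=\max_{t\in A}\big\{|Z_t-Z_s|-3\alpha\|t-s\|^2-14W_\alpha(t)\big\},\qquad M=\sup_{\alpha,s}Ee^{\alpha F_\alpha(s)}.
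$$

Let $D_{st}=|Z_t-Z_s|/\|t-s\|$, with $D_{ss}=0$. Then $Ee^{D_{st}^2}\le2$ and

$$
|Z_t-Z_s|\le\frac{D_{st}^2}{2\alpha}+\frac\alpha2\|t-s\|^2.\tag{12}
$$

In particular $\alpha F_\alpha(s)\le\max_tD_{st}^2$, so $M\le2|A|<\infty$.

**The self-bounding step.** Fix $\alpha$ and $s$, and put $H(x)=\alpha F_{2\alpha}(\pi(x))+\frac12D_{s,\pi(x)}^2$. By convexity of the exponential, for each fixed $x$,

$$
Ee^{H(x)}\le\tfrac12Ee^{2\alpha F_{2\alpha}(\pi(x))}+\tfrac12Ee^{D_{s,\pi(x)}^2}\le\frac{M+2}{2}.\tag{13}
$$

Let $t\in A$, $x\in\mathbb R^p$ and $q=\pi(x)$. The definition of $F_{2\alpha}$ and (12) give, respectively,

$$
\begin{aligned}
|Z_t-Z_q|&\le F_{2\alpha}(q)+6\alpha\|q-t\|^2+14W_{2\alpha}(t),\\
|Z_q-Z_s|&\le\frac{D_{sq}^2}{2\alpha}+\alpha\|q-t\|^2+\alpha\|t-s\|^2.
\end{aligned}
$$

Adding them,

$$
|Z_t-Z_s|\le\frac{H(x)}\alpha+\alpha\|t-s\|^2+14\Big(W_{2\alpha}(t)+\frac\alpha2\|\pi(x)-t\|^2\Big).
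$$

Set $x=t+\frac g{2\alpha}$ and average over $g$, keeping $Z$ fixed. Bound the last term by (11). Bound the first by (10), with $h(y)=H(s+\frac y{2\alpha})$ and $v=2\alpha(t-s)$. This gives

$$
|Z_t-Z_s|\le\frac1\alpha\log E_ge^{H(s+\frac g{2\alpha})}+3\alpha\|t-s\|^2+14W_\alpha(t).
$$

The logarithm does not depend on $t$, so $e^{\alpha F_\alpha(s)}\le E_ge^{H(s+\frac g{2\alpha})}$. Take the expectation over $Z$, use (13), and take the supremum over $\alpha$ and $s$. We obtain $M\le(M+2)/2$, that is, $M\le2$.

**The tail.** Choose $\alpha=\tau/\operatorname{rad}(A)$. By Markov's inequality, $F_\alpha(0)\le\tau^2/\alpha$ with probability at least $1-2e^{-\tau^2}$. On this event,

$$
\max_{t\in A}|Z_t-Z_0|\le\frac{\tau^2}\alpha+3\alpha\operatorname{rad}(A)^2+14w(A)=14w(A)+4\tau\operatorname{rad}(A).\qquad∎
$$

### C.2 Proof of Theorem 3

Define

$$
Z_u=\frac{\langle Xu,\omega\rangle}{4\kappa\xi\sqrt{K^2n+\|\omega\|^2}}.
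$$

For $u\ne v$, apply Lemma 2 with $a=X(u-v)/(\kappa\xi\|u-v\|)$ and $b=\omega/K$. Since $E\langle a,b\rangle=0$, it gives $\|Z_u-Z_v\|_{\psi_2}\le\|u-v\|$. By Theorem 2 on $\Omega_R$, with probability at least $1-2e^{-\tau^2}$,

$$
R^*(X^T\omega)\le56\,\kappa\xi\sqrt{K^2n+\|\omega\|^2}\,\big(w(\Omega_R)+\tau\operatorname{rad}(\Omega_R)\big).
$$

Markov's inequality gives $P(\|\omega\|^2>3K^2n)\le2^ne^{-3n}\le e^{-2n}$. Outside that event the square root is at most $2K\sqrt n$. Divide by $n$. ∎

## D Least Squares: Restricted Eigenvalues

### D.1 Proof of Theorem 4

Put $S_u=\|f(u)\|^2-E\|f(u)\|^2$. Since $E\|f(u)\|^2\le n$, we may define

$$
Z_u=\sqrt{2n+S_u}\ \ge\ \sqrt{n+\|f(u)\|^2}.
$$

The increment hypothesis makes $E\|f(u)\|^2$ continuous, so $Z$ has continuous paths. For $u\ne v$, the vectors

$$
a=\frac{f(u)-f(v)}{L\|u-v\|},\qquad b=\frac{f(u)+f(v)}2
$$

satisfy the hypotheses of Lemma 2. The triangle inequality in $\mathbb R^{n+1}$ gives $Z_u+Z_v\ge2\sqrt{n+\|b\|^2}$. Hence

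$$
|Z_u-Z_v|=\frac{|S_u-S_v|}{Z_u+Z_v}=\frac{2L\|u-v\|\,\big|\langle a,b\rangle-E\langle a,b\rangle\big|}{Z_u+Z_v}\le L\|u-v\|\,|V|.
$$

So Theorem 2 applies to $Z/(4L)$. With probability at least $1-2e^{-\tau^2}$, the quantity $z_u=Z_u-\sqrt{2n}$ satisfies $|z_u|\le56L(w(A)+\tau)$ for all $u\in A$. The claim follows from $S_u=2\sqrt{2n}\,z_u+z_u^2$ and $112\sqrt2<160$. ∎

### D.2 Proof of Theorem 5

Take $f(u)=Xu/(\kappa\|\Sigma^{1/2}u\|)$ for $u\in A$, and $f(0)=0$. Then $\|f_i(u)\|_{\psi_2}\le1$ and $E\|f(u)\|^2=n/\kappa^2$. In particular $\kappa\ge1$.

For $u,v\in A$, put $x=\Sigma^{1/2}u$ and $y=\Sigma^{1/2}v$. Then

$$
\|f_i(u)-f_i(v)\|_{\psi_2}^2\le\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^2=\frac{\|x-y\|^2-(\|x\|-\|y\|)^2}{\|x\|\,\|y\|}\le\frac{\xi^2}{\sigma^2}\|u-v\|^2.
$$

The final bound also holds for $v=0$, because $\xi\ge\sigma$. Apply Theorem 4 with $L=\xi/\sigma$ and multiply by $\kappa^2$, noting that $\kappa^2\epsilon=\eta$ and $\kappa^2\epsilon^2\le\eta^2$. ∎

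## E Generalized Linear Models: Curvature of the Loss

*Proof of Theorem 6:* Let $B_a(z)=\varphi(a+z)-\varphi(a)-\varphi'(a)z$. This function is convex, nonnegative and zero at $0$, so it is nondecreasing as $z$ moves away from $0$.

Suppose $|a|<T$. Taylor's formula on $[-T,T]$, and monotonicity outside it, give $B_a(z)\ge\frac\ell2\min(|z|,T)^2$. For $d\le1$ we have $\min(d|z|,T)\ge d\min(|z|,T)$. For $d\ge1$, convexity gives $B_a(dz)\ge dB_a(z)$. In both cases,

$$
B_a(dz)\ge\frac\ell2\,d\min(d,1)\min(|z|,T)^2.
$$

Define

$$
f_i(u)=\frac{\min(|\langle X_i,u\rangle|,T)}{\kappa\xi}\,\mathbf 1\{|\langle X_i,\theta^*\rangle|<T\}.
$$

Then

$$
\delta\mathcal L(du)=\frac1n\sum_{i=1}^nB_{\langle X_i,\theta^*\rangle}\big(d\langle X_i,u\rangle\big)\ge\frac\ell2\,d\min(d,1)\,\frac{\kappa^2\xi^2\|f(u)\|^2}{n}.
$$

We have $f_i(0)=0$ and $|f_i(u)-f_i(v)|\le|\langle X_i,u-v\rangle|/(\kappa\xi)$, so Theorem 4 applies with $L=1$. Together with $\kappa^2\xi^2E\|f(u)\|^2\ge n\rho^2$, it proves (8).

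For the last assertion, the event excluded in the definition of $\rho^2$ has probability at most $4\exp(-T^2/(m\kappa\xi)^2)$. Also $E\langle X_i,u\rangle^4\le2\kappa^4\xi^4$. By Cauchy–Schwarz,

$$
\rho^2\ge\sigma^2-3\kappa^2\xi^2\exp\Big(-\frac{T^2}{2(m\kappa\xi)^2}\Big),
$$

which is at least $\sigma^2/2$ under (9). ∎

## F Proof of Theorem 1

Intersect the event of Theorem 3 with that of Theorem 5 (for least squares) or Theorem 6 (for a GLM), applied to $A_r$ with parameter $\tau'$. The intersection has the stated probability, and by (4) Lemma 1 applies on it.

Write $d=\|\hat\Delta\|$ and $\Gamma=\frac{1+\beta}\beta\Psi\lambda_n$, and let $\mu$ be the denominator in (5). We may assume $d>0$ and $\mu>0$. Then $\hat\Delta/d\in A_r$.

For least squares, $\delta\mathcal L(\hat\Delta)=\|X\hat\Delta\|^2/(2n)$. So (6) and (7) give $\mu d^2/2\le\Gamma d$, that is, $d\le2\Gamma/\mu$.

For a GLM, (6) and (8) give

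$$
\frac\ell2\,\mu\,d\min(d,1)\le\Gamma\min(d,\|\theta^*\|)\le\Gamma m\min(d,1),
$$

that is, $d\le2m\Gamma/(\ell\mu)$. ∎

## References

[1] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[2] A. Banerjee, S. Chen, F. Fazayeli and V. Sivakumar. Estimation with norm regularization. arXiv:1505.02294, 2015.

[3] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

[5] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

[6] R. van Handel. Chaining, interpolation, and convexity. *Journal of the European Mathematical Society*, 20, 2018.

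[7] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

[8] E. M. Khribch and B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

[9] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

[10] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

[11] S. Mendelson, A. Pajor and N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geometric and Functional Analysis*, 17, 2007.

[12] S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. *Statistical Science*, 27, 2012.

[13] R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

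[14] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200, 2006.

[15] A. Song and M. Talagrand. A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876, 2026.

[16] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987. For a textbook account, see [18].

[17] J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*, Birkhäuser, 2015.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

[20] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29, 2024.

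[21] *Integrated minimum mean-square error and entropic optimal transport*. arXiv:2612.49174.
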